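Claude

*Autonomous unpublished manuscript*

Research Article

# A short convergence proof for batch gradient training with smoothing L₁ regularization and adaptive momentum for feedforward neural networks

## Abstract

Mohamed and Albadrani stated a weak and strong convergence theorem for batch gradient training with smoothing L₁ regularization and adaptive momentum (BGTSL₁AM). This paper gives a short, self-contained proof. The momentum term is a multiple of an orthogonal projection of the current gradient, so every update is a plain gradient step with two learning rates on two orthogonal components. The explicit constant in the learning-rate condition comes from one second derivative along a line. A single use of Taylor's formula then gives weak convergence, and a level-crossing argument gives strong convergence. Only calculus and the Bolzano–Weierstrass theorem are used. The admissible interval of learning rates is longer than the original one by a factor exceeding $1+r$, where $r$ is the momentum factor.

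## Keywords

Convergence, Smoothing L₁ regularization, Adaptive momentum, Orthogonal projection, Feedforward neural network.

## 1. Introduction

Feedforward neural networks (FFNN) are usually trained by moving their weights against the gradient of an error function. In batch training, each move uses the whole training set. An L₁ penalty is often added to limit overfitting and to expose weights that can be pruned. Since the absolute value has a corner at the origin, it is replaced there by a smooth function.

Momentum is a second common modification. It reuses part of the previous increment, as in Equation 1:

$$\Delta W^k=-\eta E_w(W^k)+\mu\,\Delta W^{k-1}. \tag{1}$$

Here $E_w$ is the gradient of the error, $\eta$ is the learning rate and $\Delta W^k=W^{k+1}-W^k$. The momentum is called adaptive when $\mu$ is recomputed at each step.

Mohamed and Albadrani [1] combined the two modifications. Their main theorem says that the gradient tends to zero (weak convergence), and that the weights converge if there are finitely many stationary points (strong convergence). Their argument expands the hidden layer, the loss and the penalty separately, estimates the remainders, and ends with a quoted lemma on sequences. The aim of this paper is to prove the theorem, including its explicit learning-rate bound, without the separate expansions and without the quoted lemma.

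Section 2 reviews earlier work. Section 3 sets out the network, the algorithm and the theorem. Section 4 records two consequences, section 5 compares the proofs and explains the misprints that must be corrected, and section 6 concludes. The proofs are in *Appendix II*.

## 2. Literature review

Wu et al. [2] proved convergence of a gradient method with adaptive momentum for networks with one hidden layer. Agarwal et al. [3] extended their result to networks with skip connections, using layerwise Taylor expansions, an unspecified constant and a quoted lemma on sequences. Shao and Zheng [4] analyzed momentum governed by the inner product of the descent direction and the previous increment. Fan et al. [5] treated adaptive momentum together with smoothing regularization, and theirs is the closest predecessor of the theorem in [1]. Mohamed [6] studied smoothing L₁ regularization without momentum.

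Long et al. [7] wrote an inertial correction as an orthogonal projection of the gradient, including a blockwise version. Their method shortens the projected component and uses a line search on convex objectives. The rule studied here lengthens that component, but the algebraic observation is the same. Ibragimov and Jentzen [8] recently gave a unified analysis of many optimizers. Their theorem assumes decaying learning rates, bounded trajectories and the Kurdyka–Łojasiewicz property, so it does not cover the present setting.

Two other ideas used below are classical. Deriving descent from a quadratic upper bound is standard; see Bertsekas [9]. The principle that a bounded sequence with vanishing steps cannot move forever between separated limit points goes back to Ostrowski [10], and its coordinatewise form is the lemma quoted in [1]. The contribution of this paper is the short proof obtained by joining these ideas to a direct curvature calculation. None of the cited results is assumed.

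## 3. Methodology

### 3.1 Neural network structure (FFNN)

The network has $M$ inputs, $N$ hidden units and one output, with transfer function $h:\mathbb R\to\mathbb R$. Its weight vector is $W=(w_0,w_1,\dots,w_N)$. The block $w_0\in\mathbb R^N$ holds the output weights, and $w_n\in\mathbb R^M$ holds the weights entering hidden unit $n$. All norms are Euclidean.

For training samples $(\xi^l,O^l)\in\mathbb R^M\times\mathbb R$, $1\le l\le L$, the hidden outputs and the losses are given by Equation 2:

$$z^l=\big(h(w_1\cdot\xi^l),\dots,h(w_N\cdot\xi^l)\big),\qquad h_l(s)=\tfrac12\big(O^l-h(s)\big)^2. \tag{2}$$

### 3.2 BGTSL₁AM algorithm

For $\lambda,\gamma>0$, the error function is defined by Equation 3:

$$E(W)=\sum_{l=1}^L h_l(w_0\cdot z^l)+\lambda\sum_{i\in I}f(W_i),\qquad
f(x)=\begin{cases}|x|,&|x|\ge\gamma,\\[2pt] -\dfrac{x^4}{8\gamma^3}+\dfrac{3x^2}{4\gamma}+\dfrac{3\gamma}{8},&|x|<\gamma.\end{cases} \tag{3}$$

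The penalized coordinates $W_i$, $i\in I$, include all hidden weights. The output weights may be penalized or not. Both conventions occur in [1], in its Equations 17 and 14 respectively.

The two pieces of $f$ agree to second order at $\pm\gamma$, and $f''(x)=\frac{3}{2\gamma}\max\{0,1-x^2/\gamma^2\}$. Thus $f$ is convex and lies above its tangent lines $\pm x$, which gives Equation 4:

$$f(x)\ge|x|,\qquad 0\le f''(x)\le\frac{3}{2\gamma}. \tag{4}$$

Write $g^k=E_w(W^k)$, with blocks $g_0^k,\dots,g_N^k$. Starting from arbitrary $W^0$ and $W^1$, each block is updated for $k\ge1$ by Equation 5:

$$\Delta w_n^k=-\eta g_n^k+r_n^k\,\Delta w_n^{k-1},\qquad
r_n^k=\begin{cases}-r\eta\,\dfrac{g_n^k\cdot\Delta w_n^{k-1}}{\|\Delta w_n^{k-1}\|^2},&g_n^k\cdot\Delta w_n^{k-1}<0,\\[6pt]0,&\text{otherwise,}\end{cases} \tag{5}$$

where $r\in(0,1)$.

### 3.3 Proposition and theorem

As in [1], the hypotheses are labeled as propositions.

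**Proposition 1** The function $h$ is twice differentiable, and $h,h',h''$ are bounded on $\mathbb R$.

**Proposition 2** There is a constant $C_5$ such that $\|w_0^k\|\le C_5$ for all $k\ge1$.

**Proposition 3** The learning rate satisfies $0<\eta<\dfrac{2}{(1+r)K}$, where $K=2C_1+\dfrac{3\lambda}{2\gamma}$ and $C_1$ is given in Equation 6.

**Proposition 4** The set $\Theta=\{W:E_w(W)=0\}$ is finite or, more generally, none of its coordinate projections contains a nonempty open interval.

The constants are those of the proof in [1]:

$$\begin{aligned}
C_3&=\sup_{t,\,l}\max\{|h(t)|,|h'(t)|,|h''(t)|,|h_l'(t)|,|h_l''(t)|\},\\
C_4&=\max_l\|\xi^l\|,\qquad C_2=\max\{\sqrt N\,C_3,\ (C_3C_4)^2\},\\
C_1&=\tfrac12LC_3\Big[(1+C_2)\max\{C_2^2,C_5^2\}+(1+C_2)+C_3C_4^2C_5\Big].
\end{aligned} \tag{6}$$

They are finite under Propositions 1 and 2.

**Theorem 1** *Let $E$ be given by Equation 3, and let $\{W^k\}$ be generated by Equation 5 from any $W^0,W^1$. Under Propositions 1–3, $E(W^k)$ is nonincreasing for $k\ge1$, and*

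$$\lim_{k\to\infty}\|E_w(W^k)\|=0.$$

*If Proposition 4 also holds, there is $W^*\in\Theta$ such that*

$$\lim_{k\to\infty}W^k=W^*.$$

The learning-rate condition in [1] is

$$0<\eta<\frac{1}{(1+r)^2\big(C_1+\frac{3\lambda}{2\gamma}\big)}.$$

Since $K/2<C_1+3\lambda/(2\gamma)$, the bound in Proposition 3 is more than $1+r$ times as large. Theorem 1 therefore contains the theorem of [1], read with the corrections in section 5.2.

## 4. Results

The same argument has two further consequences. Neither is needed for Theorem 1.

### 4.1 Rate of weak convergence

Put $\delta=1-\frac12\eta(1+r)K$, which is positive under Proposition 3.

**Corollary 1** *Under Propositions 1–3, for every integer $T\ge1$,*

$$\min_{1\le k\le T}\|E_w(W^k)\|^2\le\frac{E(W^1)}{\delta\eta T}.$$

### 4.2 A learning rate that can be fixed in advance

Proposition 2 concerns the whole trajectory, which itself depends on $\eta$. This hypothesis can be removed when every weight is penalized.

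**Corollary 2** *Suppose that every weight is penalized and Proposition 1 holds. Choose any $C_5>E(W^1)/\lambda$, and then choose $\eta$ as in Proposition 3. Then Proposition 2 holds with this $C_5$.*

## 5. Discussion

### 5.1 Comparison of the proofs

*Table 1* compares the present proof with that of [1], the only earlier proof of this particular theorem known to the author. The papers [2–6] treat related algorithms, and no line-by-line comparison with them is claimed.

**Table 1** Ingredients of the two proofs

| Ingredient | Proof in [1] | Present proof |
|---|---|---|
| Lemmas | 3 | 1 |
| Lemmas quoted without proof | 1 | 0 |
| Taylor or mean value expansions | 4 | 1 |
| Numbered formulas in the proof | 26 | 4 |
| Boundedness of the hidden weights | Needed but not checked | Proved |

There are two reasons for the saving. First, expanding $E$ along the step produces the linear term $g^k\cdot\Delta W^k$ at once. The gradient never has to be written out or reassembled from the layers, and no cross terms between finite increments arise. Second, orthogonality lets one number, $D_k=-g^k\cdot\Delta W^k$, control the gradient, the step and the decrease of the error.

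A proof through the general theorems of [9, 10] would still need an explicit Lipschitz constant for the vector field $E_w$ on a suitable region, estimates for the search direction, and boundedness of the weights. It would also rest on the proofs of those theorems. Here an upper bound on one scalar second derivative suffices, and the remaining steps are written out in full.

### 5.2 Reading of the original statement

Four points in the printed statement of [1] need attention.

**The penalty.** Proposition 1 of [1] also asks that $f$ be bounded, which contradicts its definition. That requirement is omitted.

**The two versions of $C_1$.** Equation 6 is the sum $C_7+C_8+C_9$ with the values given after Equations 40 and 42 of [1]. Equation 23 of [1] gives other values, which contain an undefined $J$, read here as the sample count $L$. Since $C_2\ge C_3$ and $L\ge1$, that version of $C_1$ is at least as large. Theorem 1 therefore covers both.

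**The momentum index.** Equation 22 of [1] prints $\Delta w_n^k$ in the inner products, although the introduction of [1] describes the rule with the previous increment. The printed rule need not define a next step.

To see this, choose $W^0$ so that $\Delta w_n^0=-r\eta g_n^1\ne0$. The coefficient is nonnegative, so $\Delta w_n^1$ must be a negative multiple of $g_n^1$. The printed momentum term then equals $\Delta w_n^1$ itself, which forces $g_n^1=0$, a contradiction.

**The constant $C_4$.** Equation 23 of [1] prints a minimum, while its Equation 31 uses the maximum. With the minimum, the theorem is false.

Take $M=N=1$, samples $(0,0)$ and $(R,-1)$ with $R>0$, and penalize only $w_1$. Let $h$ be smooth and compactly supported, with $h(0)=h(\pm1)=0$, $h'(0)=1$ and $h'(\pm1)=\pm1$. Then

$$E_w(1,\pm1/R)=(0,\pm G),\qquad G=R+\lambda f'(1/R)>0.$$

For any $\eta>0$, continuity gives an $R$ with $\eta RG=2$. Starting from $W^0=(1,-1/R)$ and $W^1=(1,1/R)$, Equation 5 alternates between these points with zero momentum. Yet $C_5=1$ and $\min_l\|\xi^l\|=0$, so the printed learning-rate bound does not depend on $R$ and holds for small $\eta$.

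## 6. Conclusion and future work

The weak and strong convergence of BGTSL₁AM follow from one curvature bound, one orthogonal decomposition and one crossing argument. The proof keeps the explicit constants of [1] and admits larger learning rates. The architecture enters the descent estimate only through Lemma I, so a natural next step is to find equally explicit curvature bounds for deeper networks.

## References

[1] Mohamed KS, Albadrani RM. Convergence of batch gradient training-based smoothing L₁ regularization via adaptive momentum for feedforward neural networks. International Journal of Advanced Technology and Engineering Exploration. 2024; 11(116). doi:10.19101/IJATEE.2024.111100125.

[2] Wu W, Zhang N, Li Z, Li L, Liu Y. Convergence of gradient method with momentum for back-propagation neural networks. Journal of Computational Mathematics. 2008; 26(4):613-23.

[3] Agarwal C, Klobusicky J, Schonfeld D. Convergence of backpropagation with momentum for network architectures with skip connections. arXiv:1705.07404.

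[4] Shao H, Zheng G. Convergence analysis of a back-propagation algorithm with adaptive momentum. Neurocomputing. 2011; 74(5):749-52.

[5] Fan Q, Wu W, Zurada JM. Convergence of batch gradient learning with smoothing regularization and adaptive momentum for neural networks. SpringerPlus. 2016; 5:295.

[6] Mohamed KS. Batch gradient learning algorithm with smoothing L₁ regularization for feedforward neural networks. Computers. 2022; 12(1).

[7] Long H, He B, Ye Y, Zhang J. AIM: an adaptive inertial method with a customizable inertial term. arXiv:2505.15114.

[8] Ibragimov S, Jentzen A. Unified convergence analysis for gradient descent optimization methods in the training of deep neural networks. arXiv:2607.04233.

[9] Bertsekas DP. Nonlinear programming. 2nd ed. Athena Scientific; 1999.

[10] Ostrowski AM. Solution of equations and systems of equations. 2nd ed. Academic Press; 1966.

## Appendix I

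| S. No. | Abbreviation | Description |
|---|---|---|
| 1 | BGTSL₁AM | Batch gradient training with smoothing L₁ regularization and adaptive momentum |
| 2 | FFNN | Feedforward neural network |

## Appendix II

**Lemma I.** *Under Proposition 1, at every $W$ with $\|w_0\|\le C_5$, the second derivative of $E$ in any unit direction is at most $K$.*

**Proof.** Let dots denote derivatives along the unit vector $V=(v_0,\dots,v_N)$. Put $a=\|v_0\|$ and $b=\|(v_1,\dots,v_N)\|$, so that $a^2+b^2=1$. Fix a sample and write $\xi=\xi^l$, $z=z^l$ and $s=w_0\cdot z$.

Since $\dot z_n=h'(w_n\cdot\xi)(v_n\cdot\xi)$ and $\ddot z_n=h''(w_n\cdot\xi)(v_n\cdot\xi)^2$,

$$\|z\|\le C_2,\qquad \|\dot z\|\le\sqrt{C_2}\,b,\qquad \|\ddot z\|\le\sum_n|\ddot z_n|\le C_3C_4^2. \tag{7}$$

The product rule, the Cauchy–Schwarz inequality and $2\sqrt{C_2}\le1+C_2$ give

$$\begin{aligned}
\dot s^2&=(v_0\cdot z+w_0\cdot\dot z)^2\le\big(C_2a+C_5\sqrt{C_2}\,b\big)^2\le(1+C_2)\max\{C_2^2,C_5^2\},\\
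|\ddot s|&=|2v_0\cdot\dot z+w_0\cdot\ddot z|\le(1+C_2)+C_3C_4^2C_5.
\end{aligned} \tag{8}$$

These two bounds add up to the bracket in Equation 6. Each of the $L$ losses therefore has second derivative

$$h_l''(s)\dot s^2+h_l'(s)\ddot s\le C_3(\dot s^2+|\ddot s|)\le 2C_1/L.$$

By Equation 4, the penalty contributes $\lambda\sum_{i\in I}f''(W_i)V_i^2\le3\lambda/(2\gamma)$. ∎

**Proof of Theorem 1.**

*Weak convergence.* Fix $k\ge1$. In the first case of Equation 5, let $p_n$ be the orthogonal projection of $g_n^k$ onto the line spanned by $\Delta w_n^{k-1}$. In the second case, let $p_n=0$. In both cases the momentum term is $-r\eta p_n$, and $p_n\perp g_n^k-p_n$. With $p=(p_0,\dots,p_N)$ and $q=g^k-p$, this says

$$g^k=q+p,\qquad \Delta W^k=-\eta q-\eta(1+r)p,\qquad p\perp q.$$

Hence $D_k=-g^k\cdot\Delta W^k=\eta\|q\|^2+\eta(1+r)\|p\|^2$, and by Pythagoras' theorem

$$\eta\|g^k\|^2\le D_k,\qquad \|\Delta W^k\|^2\le\eta(1+r)D_k. \tag{9}$$

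The bound $\|w_0\|\le C_5$ holds at $W^k$ and $W^{k+1}$, and so on the segment between them. Taylor's formula, Lemma I and Equation 9 give

$$E(W^k)-E(W^{k+1})\ge D_k-\tfrac K2\|\Delta W^k\|^2\ge\delta D_k, \tag{10}$$

where $\delta=1-\frac12\eta(1+r)K>0$. Thus $E(W^k)$ is nonincreasing. It is also nonnegative, so it converges and $D_k\to0$. By Equation 9, both $g^k\to0$ and $\Delta W^k\to0$.

*Strong convergence.* The output weights are bounded by Proposition 2. By Equation 4, every hidden weight satisfies $\lambda|W_i^k|\le E(W^k)\le E(W^1)$. So $\{W^k\}$ is bounded. All its limit points lie in $\Theta$, because $E_w$ is continuous and $g^k\to0$.

Suppose that some coordinate $W_i^k$ does not converge. By Proposition 4, there is a number $c$ strictly between its lower and upper limits that is not the $i$-th coordinate of any point of $\Theta$. Infinitely many $k$ satisfy $W_i^k\le c<W_i^{k+1}$, and along these indices $|W_i^k-c|\le\|\Delta W^k\|\to0$. A convergent subsequence of these $W^k$ then has a limit in $\Theta$ with $i$-th coordinate $c$, a contradiction.

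Hence every coordinate converges, and $W^k\to W^*\in\Theta$. ∎

**Proof of Corollary 1.** Summing Equation 10 and using Equation 9 gives $\delta\eta\sum_{k=1}^T\|g^k\|^2\le E(W^1)$. ∎

**Proof of Corollary 2.** Now $E(W)\ge\lambda\|w_0\|$, so $E(W)\le E(W^1)$ implies $\|w_0\|<C_5$. It suffices to prove $E(W^k)\le E(W^1)$ by induction on $k\ge1$.

Assume this for $k$, and let $\tau$ be the largest number in $(0,1]$ with $\|w_0^k+\tau\Delta w_0^k\|\le C_5$. Equation 9 depends only on the update rule, and Lemma I applies on the segment from $W^k$ to $W^k+\tau\Delta W^k$. Therefore

$$E(W^k+\tau\Delta W^k)\le E(W^k)-\tau D_k+\tfrac K2\tau^2\eta(1+r)D_k\le E(W^1).$$

It follows that $\|w_0^k+\tau\Delta w_0^k\|<C_5$, so maximality forces $\tau=1$. Thus $E(W^{k+1})\le E(W^1)$. ∎
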